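# On randomized acceleration of the normal and skew-Hermitian splitting iterations

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The Hermitian/skew-Hermitian splitting (HSS) iteration for a non-Hermitian positive definite linear system needs, in the worst case, of the order of $\sqrt\kappa$ steps per digit, where $\kappa$ is the condition number of the Hermitian part. Bai, Golub and Ng embedded it in the family of normal/skew-Hermitian splitting (NSS) iterations, and left open whether this family offers anything faster. We show that it does if the splittings are drawn at random. An averaged NSS scheme with a Cauchy-distributed splitting parameter reduces the root-mean-square error by a factor $\varepsilon$ with $O(\log^2\kappa\,\log(1/\varepsilon))$ shifted skew-Hermitian solves. The bound requires no commutativity and is independent of the order of the matrix and of its skew-Hermitian part. It extends to non-singular matrices whose Hermitian part is only positive semidefinite.

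We also prove two worst-case lower bounds, in large dimension, for methods that access the matrix only through NSS operations. No deterministic method has a better convergence factor than HSS, whatever splittings, shifts, overrelaxation or Krylov acceleration it uses. No randomized method can improve our count by more than a factor of order $\log\kappa$. All bounds count inner solves, not arithmetic operations.

KEY WORDS: non-Hermitian matrix; normal matrix; skew-Hermitian matrix; splitting iteration method; randomized algorithm; complexity lower bound

## 1. INTRODUCTION

Consider the system of linear equations

$$Ax=b,\qquad A=H+S\in\mathbb C^{n\times n}\ \text{non-singular} \tag{1}$$

with exact solution $x_\star$, where $H=\frac12(A+A^*)$ and $S=\frac12(A-A^*)$. Suppose for the moment that the eigenvalues of $H$ lie in $[\mu,L]$ with $0<\mu<L$, and put

$$\kappa=\frac L\mu,\qquad \sigma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$$

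The *Hermitian/skew-Hermitian splitting* (HSS) iteration of Bai, Golub and Ng [1] alternates between solves with $\alpha I+H$ and $\alpha I+S$. For $\alpha=\sqrt{\mu L}$ its convergence factor is at most $\sigma$, however large $S$ may be.

In [2] the same authors proposed two ways to go further. One is *successive overrelaxation* (SOR). The other is to use any *normal/skew-Hermitian* (NS) splitting $A=N+S_0$, with $N$ normal and $S_0$ skew-Hermitian, which leads to the NSS iteration. A matrix has infinitely many NS splittings. The convergence bound of [2] is smallest for $N=H$, but the authors pointed out that this does not decide whether HSS is the fastest member of the family.

For a fixed splitting, the underlying Peaceman–Rachford and Douglas–Rachford iterations now have sharp convergence bounds and optimal parameters [3–5]. When the second term is unrestricted, the resulting iteration counts grow at least like $\sqrt\kappa$. Counts of order $\log\kappa$ belong to the theory of the alternating direction implicit (ADI) iteration for commuting matrices [6]. The count for Krylov methods preconditioned by $H$ depends on the size of $H^{-1}S$ [7]. We know of no earlier method of the HSS or NSS family with a count that is polylogarithmic in $\kappa$ for all positive definite matrices.

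In this paper we construct such a method and show that it has to be random. We measure cost by the number of operations involving $S$, namely shifted solves with a matrix $S_0$ and products with $S$. For relative error $\varepsilon$ in the norm $\|v\|_H=(v^*Hv)^{1/2}$, our results are as follows.

1. A randomized NSS iteration attains root-mean-square error $\varepsilon$ with $O(\log^2\kappa\,\log(1/\varepsilon))$ solves, for every $n$ and every $S$. It uses only the splittings $N=(1-\imath\xi)H$, $S_0=S+\imath\xi H$ with real $\xi$, where $\imath$ is the imaginary unit. For positive semidefinite $H$ the same bound holds in a related norm, with $\kappa$ any upper bound for $\|H\|\,\|A^{-1}\|$ (Theorem 3.1).
2. Every deterministic method needs at least $\frac12(\sqrt\kappa-1)\ln(1/\varepsilon)-1$ operations in the worst case, and the best convergence factor is exactly that of HSS (Theorem 4.1).
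3. Every randomized method needs at least $\pi^{-2}\ln\kappa\,\ln(1/(4\varepsilon))$ operations in the worst case (Theorem 5.1).

In the $O$-notation we take $\kappa\ge2$ and $\varepsilon\le\frac12$. The lower bounds concern methods that see $A$ only through the operations listed in Section 4, and whose total number of operations is bounded independently of $n$. In this setting the question of [2] has a two-sided answer: the choice among NS splittings does not help a deterministic method, but it improves the dependence on $\kappa$ exponentially for a randomized one.

Several ingredients are known. The Cauchy averaging identity (4) goes back to Lloyd [8]. Its analogue for the matrix exponential is the linear combination of Hamiltonian simulation of An, Liu and Lin [9]. A variance formula of the type (5) appears for random forest estimators of Laplacian resolvents in [10]. Random estimators were combined with residual correction in [11, 12]. Our lower bounds use the adversary technique of [13], chains resembling those of [14], and random rotations as in [15, 16]. What we add is the iteration, its analysis for non-normal matrices, and lower bounds that allow the splitting to change at every step.

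Section 2 computes the mean and the variance of a random skew-Hermitian solve. Section 3 introduces the randomized iteration and proves its convergence. Sections 4 and 5 contain the lower bounds for deterministic and randomized methods. Section 6 evaluates the bounds on an example, and Section 7 discusses their limitations.

## 2. THE NS SPLITTINGS AND THEIR MEAN

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathbb E$ denotes expectation. In this section and the next we assume only that

$$H\ \text{is positive semidefinite},\qquad \|A^{-1}\|\le 1/\mu,\qquad \|H\|\le L \tag{2}$$

where $0<\mu\le L$, and we again write $\kappa=L/\mu$. These conditions hold when the eigenvalues of $H$ lie in $[\mu,L]$, since then $\|Av\|\,\|v\|\ge v^*Hv\ge\mu\|v\|^2$. Under (2), $\|\cdot\|_H$ may be only a seminorm, so we also use the norm

$$|||v|||=\left(\mu\|v\|^2+\|v\|_H^2\right)^{1/2}$$

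For an NS splitting $A=N+S_0$ and a shift $\alpha>0$, one step of the NSS iteration [2] is

$$\begin{aligned}(\alpha I+N)x^{(k+1/2)}&=(\alpha I-S_0)x^{(k)}+b\\ (\alpha I+S_0)x^{(k+1)}&=(\alpha I-N)x^{(k+1/2)}+b\end{aligned}\tag{3}$$

Since $N+N^*=2H$, we have $N=H-\imath K$ and $S_0=S+\imath K$ with $K$ Hermitian, and $N$ is normal exactly when $HK=KH$. Thus every real function $f$ gives an NS splitting with $K=f(H)$. If the eigenvalues of $H$ are simple, there are no others.

Our method needs only the one-parameter family

$$N(\xi)=(1-\imath\xi)H,\qquad S_0(\xi)=S+\imath\xi H,\qquad \xi\in\mathbb R$$

which introduces no non-zero entries beyond those of $H$ and $S$. Write

$$G(\alpha,\xi)=(\alpha I+S_0(\xi))^{-1},\qquad R(\alpha)=(\alpha I+A)^{-1}$$

**Lemma 2.1**
Let $H$ be positive semidefinite, let $\alpha>0$, and let $\xi$ have the standard Cauchy density $1/(\pi(1+\xi^2))$. Then $\|G(\alpha,\xi)\|\le1/\alpha$,

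$$\mathbb E\,G(\alpha,\xi)=R(\alpha)\tag{4}$$

and, for every $v\in\mathbb C^n$,

$$\mathbb E\,\|G(\alpha,\xi)v-R(\alpha)v\|^2=\frac1\alpha\,\|R(\alpha)v\|_H^2\tag{5}$$

*Proof*
For $\operatorname{Re}\zeta\ge0$ we have $\operatorname{Re}v^*(\alpha I+S+\zeta H)v\ge\alpha\|v\|^2$. Hence the rational function $F(\zeta)=(\alpha I+S+\zeta H)^{-1}$ is analytic on the closed right half-plane, and its norm there is at most $1/\alpha$. The Poisson formula at $\zeta=1$ gives

$$F(1)=\int_{\mathbb R}F(\imath\xi)\,\frac{d\xi}{\pi(1+\xi^2)}$$

which is (4). Omitting arguments, the relations $v=(\alpha I+S_0)Gv$ and $v=(\alpha I+A)Rv$ yield

$$\operatorname{Re}v^*Gv=\alpha\|Gv\|^2,\qquad \operatorname{Re}v^*Rv=\alpha\|Rv\|^2+\|Rv\|_H^2$$

By (4), therefore, $\mathbb E\|Gv\|^2=\|Rv\|^2+\|Rv\|_H^2/\alpha$. Subtracting $\|\mathbb E\,Gv\|^2=\|Rv\|^2$ proves (5). □

Formula (5) bounds the Euclidean norm of the sampling error by the $H$-seminorm of the vector being estimated. To iterate, we must get back from the first of these to the second without losing a factor $\sqrt\kappa$. The next lemma provides the means.

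**Lemma 2.2**
Assume (2), let $\alpha>0$ and put $P=\alpha R(\alpha)$. Then, for every $v\in\mathbb C^n$,

$$\|Pv\|^2\le\frac{\alpha^2}{\alpha^2+\mu^2}\|v\|^2,\qquad \|Pv\|_H^2\le\frac\alpha4\|v\|^2$$

*Proof*
Let $w=Pv$, so that $\alpha v=\alpha w+Aw$. Then

$$\alpha^2\|v\|^2=\alpha^2\|w\|^2+2\alpha\|w\|_H^2+\|Aw\|^2\ge(\alpha^2+\mu^2)\|w\|^2$$

Moreover, $\|w\|_H^2=\operatorname{Re}w^*Aw\le\alpha(\|w\|\,\|v\|-\|w\|^2)\le\alpha\|v\|^2/4$. □

## 3. THE RANDOMIZED ACCELERATION

Set

$$s=\lceil\log_4\kappa\rceil+2,\qquad m=4(s+6),\qquad \alpha_j=4^{j-2}\mu\quad(j=1,\dots,s)\tag{6}$$

so that the shifts increase from $\alpha_1=\mu/4$ to $\alpha_s\ge L$.

*The randomized NSS (RNSS) iteration method:* Choose $x^{(0)}\in\mathbb C^n$. To obtain $x^{(k+1)}$ from $x^{(k)}$, put $y_0=x^{(k)}$. For $j=1,\dots,s$, draw new independent standard Cauchy variables $\xi_{j1},\dots,\xi_{jm}$, solve

$$(\alpha_jI+S_0(\xi_{jl}))\,y_{jl}=\alpha_jy_{j-1}-N(\xi_{jl})\,x^{(k)}+b,\qquad l=1,\dots,m\tag{7}$$

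and put $y_j=\frac1m\sum_{l=1}^m y_{jl}$. Finally, set $x^{(k+1)}=y_s$.

For $j=1$, equation (7) is the second half-step of (3) for a random splitting. The later stages update the term $\alpha_jy_{j-1}$, while the normal matrix continues to act on $x^{(k)}$. The $m$ solves of a stage can be done in parallel. If they are done one after another, only a fixed number of vectors is stored outside the inner solver.

With $r=b-Ax^{(k)}$ and $z_j=y_j-x^{(k)}$, the method takes the form

$$z_0=0,\qquad z_j=\frac1m\sum_{l=1}^mG(\alpha_j,\xi_{jl})\,(r+\alpha_jz_{j-1}),\qquad x^{(k+1)}=x^{(k)}+z_s\tag{8}$$

The following theorem is our main result.

**Theorem 3.1**
Let $A$ satisfy (2), and let the parameters be given by (6). Then, for every $b$ and $x^{(0)}$, the RNSS iterates satisfy

$$\mathbb E\,|||x^{(k)}-x_\star|||^2\le2^{-k}\,|||x^{(0)}-x_\star|||^2,\qquad k=0,1,2,\dots$$

Each iteration uses $4s(s+6)$ shifted skew-Hermitian solves, arranged in $s$ stages.

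*Proof*
We condition on $x^{(k)}$ and put $d=x_\star-x^{(k)}$, so that $r=Ad$. It suffices to show that $\mathbb E|||z_s-d|||^2\le\frac12|||d|||^2$.

Let $P_j=\alpha_jR(\alpha_j)$, and define

$$\bar z_j=R(\alpha_j)(r+\alpha_jz_{j-1})=d+P_j(z_{j-1}-d),\qquad \eta_j=z_j-\bar z_j,\qquad V_j=\mathbb E\|\bar z_j\|_H^2$$

By Lemma 2.1 these vectors are bounded, $\eta_j$ has mean zero given the first $j-1$ stages, and

$$\mathbb E\|\eta_j\|^2=\frac{V_j}{m\alpha_j}\tag{9}$$

Write $\Pi_{j,i}=P_jP_{j-1}\cdots P_{i+1}$ for $0\le i<j$, and $\Pi_{j,j}=I$. Solving the recurrence $z_j-d=P_j(z_{j-1}-d)+\eta_j$ gives

$$\bar z_j=d-\Pi_{j,0}d+\sum_{i=1}^{j-1}\Pi_{j,i}\eta_i,\qquad z_s-d=-\Pi_{s,0}d+\sum_{i=1}^{s}\Pi_{s,i}\eta_i\tag{10}$$

The matrices $\Pi_{j,i}$ are not random, and the $\eta_i$ are martingale differences. Hence all cross terms involving an $\eta_i$ vanish in the expectation of any Hermitian form of either expression in (10).

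The $P_j$ are functions of $A$, so they commute, and by Lemma 2.2 they are contractions. We may therefore move $P_{i+1}$ to the left end of $\Pi_{j,i}$ and apply Lemma 2.2 to that factor. With the convention $\alpha_0=\mu/16$, we obtain

$$\|\Pi_{j,i}v\|\le\|v\|,\qquad \|\Pi_{j,i}v\|_H^2\le\frac{\alpha_{i+1}}4\|v\|^2=\alpha_i\|v\|^2\qquad(0\le i<j)\tag{11}$$

The factor $\alpha_i$ in (11) cancels the factor $1/\alpha_i$ in (9). Thus the first identity in (10) and the Cauchy–Schwarz inequality give

$$V_j\le\left(\|d\|_H+\frac{\sqrt\mu}4\|d\|\right)^2+\frac1m\sum_{i<j}V_i\le\frac{17}{16}|||d|||^2+\frac1m\sum_{i<j}V_i$$

By induction, and because $s\le m/4$,

$$V_j\le\frac{17}{16}\left(1+\frac1m\right)^{j-1}|||d|||^2\le\frac{17}{16}e^{1/4}\,|||d|||^2\le\frac32|||d|||^2\tag{12}$$

We now use the second identity in (10). Lemma 2.2 gives $\|P_1\|^2\le1/17$. Together with (11), this yields

$$|||\Pi_{s,0}d|||^2\le\left(\frac1{17}+\frac1{16}\right)\mu\|d\|^2\le\frac18|||d|||^2$$

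Furthermore, $|||\Pi_{s,i}v|||^2\le(\mu+\alpha_i)\|v\|^2$ for $1\le i\le s$. This follows from (11) when $i<s$, and from $\|H\|\le\alpha_s$ when $i=s$. Since $\sum_i\mu/\alpha_i\le16/3$, we conclude from (9) and (12) that

$$\mathbb E|||z_s-d|||^2\le\frac18|||d|||^2+\sum_{i=1}^s\frac{(\mu+\alpha_i)V_i}{m\alpha_i}\le\left(\frac18+\frac32\cdot\frac{s+16/3}{4(s+6)}\right)|||d|||^2\le\frac12|||d|||^2$$

□

**Corollary 3.1**
Under the assumptions of Theorem 3.1, the following statements hold.

(a) The iterates converge to $x_\star$ almost surely. If $k\ge\log_2(1/(\delta\varepsilon^2))$, then $|||x^{(k)}-x_\star|||\le\varepsilon\,|||x^{(0)}-x_\star|||$ with probability at least $1-\delta$.

(b) If the eigenvalues of $H$ lie in $[\mu,L]$ and $x^{(0)}=0$, then $\mathbb E\|x^{(k)}-x_\star\|_H^2\le\varepsilon^2\|x_\star\|_H^2$ after $k=\lceil1+2\log_2(1/\varepsilon)\rceil$ iterations, that is, after $O(\log^2\kappa\,\log(1/\varepsilon))$ solves.

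*Proof*
The sum $\sum_k|||x^{(k)}-x_\star|||^2$ has finite expectation. This and Markov's inequality give (a). Statement (b) follows from $\|v\|_H^2\le|||v|||^2\le2\|v\|_H^2$. □

We remark that no optimal shift has to be found. Only the bounds in (2) are needed, and overestimating $\kappa$ by $\kappa^2$ multiplies the cost of an iteration by at most four. The theorem also covers non-singular saddle-point matrices $\left[\begin{smallmatrix}B&E\\-E^*&0\end{smallmatrix}\right]$ with $B+B^*$ positive semidefinite.

Shifted skew-Hermitian systems admit a minimal residual method with short recurrences [17], so it is natural to solve (7) approximately.

**Theorem 3.2**
Under the assumptions of Theorem 3.1, suppose that each system (7) is solved with a residual of norm at most $\tau\|b-Ax^{(k)}\|$, where $\tau\le\mu/(200\sqrt\kappa\,\|A\|)$. Then

$$\mathbb E\,|||x^{(k)}-x_\star|||^2\le(9/16)^k\,|||x^{(0)}-x_\star|||^2$$

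*Proof*
Condition on $x^{(k)}$, and compare the computed corrections $\tilde z_j$ with the exact $z_j$ of (8) for the same $\xi_{jl}$. Since $\|\alpha_jG(\alpha_j,\xi)\|\le1$,

$$\|\tilde z_j-z_j\|\le\|\tilde z_{j-1}-z_{j-1}\|+\tau\|r\|/\alpha_j$$

Using $\|r\|\le\|A\|\,|||d|||/\sqrt\mu$, we get

$$|||\tilde z_s-z_s|||\le\sqrt{2L}\,\frac{16\tau\|r\|}{3\mu}\le0.04\,|||d|||$$

Minkowski's inequality now gives $(\mathbb E|||\tilde z_s-d|||^2)^{1/2}\le(2^{-1/2}+0.04)|||d|||\le\frac34|||d|||$. □

## 4. THE OPTIMUM AMONG DETERMINISTIC METHODS

From now on the eigenvalues of $H$ lie in $[\mu,L]$ with $0<\mu<L$, and $S$ is arbitrary. We consider methods that are given $b$, $\mu$ and $L$, and access $A$ only through calls of two kinds.

* An *N-call* returns $g(H)v$, for a vector $v$ and a complex-valued function $g$.
* An *S-call* returns either $Sv$ or $(\alpha I+S+\imath f(H))^{-1}v$, for a vector $v$, a shift $\alpha>0$ and a real-valued function $f$.

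The N-calls include all products and shifted solves with the normal matrices $H-\imath f(H)$.

A *$(k,t)$-method* makes at most $t$ calls, of which at most $k$ are S-calls, and then returns a vector $\hat x$. The arguments of each call, and $\hat x$ itself, may be arbitrary measurable functions of the data and the earlier answers. In a randomized method they may also depend on random numbers.

This class contains the NSS iteration with varying shifts and splittings, the SOR scheme of [2], Krylov methods with NSS preconditioners, and the RNSS iteration. It does not contain methods that inspect the entries of $S$ to select their parameters.

**Theorem 4.1**
Let $1\le k\le t$.

(a) Let $n\ge2k+t+4$, $0\ne b\in\mathbb C^n$ and $0<\theta<\sigma$. For every deterministic $(k,t)$-method there is a matrix $A$, whose Hermitian part has simple eigenvalues in $[\mu,L]$, such that

$$\|\hat x-x_\star\|_H\ge\theta^{k+1}\|x_\star\|_H$$

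(b) The HSS iteration with $\alpha=\sqrt{\mu L}$, started from $x^{(1/2)}=0$, computes $x^{(k+1/2)}$ with $k$ S-calls, and

$$\|x^{(k+1/2)}-x_\star\|_H\le\kappa^{1/4}\sigma^k\|x_\star\|_H$$

Hence $\sigma$ is the optimal worst-case convergence factor per S-call among deterministic methods.

*Proof*
(a) We first construct a family of systems that all have the same solution. Put $a=\sqrt{\mu L}$, choose distinct $\sigma_0,\dots,\sigma_k\in(\theta,\sigma)$, and let

$$H_j=\frac a{1-\sigma_j^2}\begin{bmatrix}1+\sigma_j^2&-2\sigma_j\\-2\sigma_j&1+\sigma_j^2\end{bmatrix},\qquad\text{so that}\qquad H_j\begin{bmatrix}1\\ \sigma_j\end{bmatrix}=a\begin{bmatrix}1\\-\sigma_j\end{bmatrix}$$

The eigenvalues $a\big((1+\sigma_j)/(1-\sigma_j)\big)^{\pm1}$ of these matrices are distinct, differ from $a$, and lie in $(\mu,L)$.

Take an orthonormal basis consisting of $p_0=b/\|b\|,q_0,p_1,q_1,\dots,p_k,q_k,p_{k+1}$ and further vectors, which we call idle. Let $H$ act as $H_j$ on the pair $(p_j,q_j)$, and let $Hp_{k+1}=ap_{k+1}$. Make each idle vector an eigenvector of $H$ with an eigenvalue in $(\mu,L)$ that is used nowhere else. For real $\tau_1,\dots,\tau_k$ define

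$$S=a\sum_{j=0}^k\left(q_jp_{j+1}^*-p_{j+1}q_j^*\right)+\imath\sum_{j=1}^k\tau_jw_jw_j^*,\qquad w_j=\sigma_jp_j-q_j\tag{13}$$

Set $c_0=\|b\|/a$, $c_{j+1}=\sigma_jc_j$ and

$$x=\sum_{j=0}^k(c_jp_j+c_{j+1}q_j)+c_{k+1}p_{k+1}$$

Then $w_j^*x=0$, and

$$Hx=a\sum_{j=0}^k(c_jp_j-c_{j+1}q_j)+ac_{k+1}p_{k+1},\qquad Sx=a\sum_{j=0}^kc_{j+1}(q_j-p_{j+1})$$

Thus $Ax=ac_0p_0=b$. So $x_\star=x$ for every choice of the $\tau_j$, and $\|x_\star\|_H^2=\operatorname{Re}x_\star^*b=ac_0^2$.

We now choose the basis and the $\tau_j$ while the method runs. After $j-1$ S-calls we will have fixed $p_0,q_0,\dots,p_{j-1},q_{j-1}$, the numbers $\tau_1,\dots,\tau_{j-1}$, and some idle vectors with their eigenvalues. Let $\mathcal V$ be the span of the vectors fixed so far. Initially these are $p_0$ and any unit vector $q_0\perp p_0$.

Whenever the method submits a vector $v\notin\mathcal V$, we first adjoin one idle vector so that $v\in\mathcal V$. The space $\mathcal V$ is invariant under $H$, and $H$ is already determined on it. Hence the answer to an N-call is determined and lies in $\mathcal V$.

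Suppose that the $j$th S-call uses the function $f$, where $f=0$ for a product with $S$. Choose orthonormal vectors $p_j,q_j\perp\mathcal V$ and put

$$\tau_j=[f(H_j)]_{21}/\sigma_j$$

This number is real, and

$$q_j^*(S+\imath f(H))p_j=-\imath\tau_j\sigma_j+\imath[f(H_j)]_{21}=0$$

By (13), the space $\mathcal V+\operatorname{span}\{p_j\}$ is therefore invariant under $S+\imath f(H)$, and the restriction to it does not depend on any later choice. So the answer to the call is determined and lies in this space. We add $p_j$ and $q_j$ to $\mathcal V$ and continue.

When the method stops, we adjoin an idle vector if necessary so that $\hat x\in\mathcal V$. We then complete the basis and set any remaining $\tau_j$ to zero. This is possible because at most $t+1$ idle vectors have been used and $n\ge(2k+3)+(t+1)$.

The resulting matrix reproduces all the answers, so the method does return $\hat x$ for it. Since $\hat x$ is orthogonal to the eigenvector $p_{k+1}$ of $H$,

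$$\|\hat x-x_\star\|_H^2\ge ac_{k+1}^2\ge\theta^{2(k+1)}\|x_\star\|_H^2$$

(b) This is the estimate of [1] in a different norm. No products with $S$ are needed, because $(\alpha I+S)x^{(j)}$ is a known right-hand side. The matrix $Q=(\alpha I-S)(\alpha I+S)^{-1}$ is unitary, and $C=(\alpha I-H)(\alpha I+H)^{-1}$ has norm at most $\sigma$. The error is

$$x_\star-x^{(k+1/2)}=(\alpha I+H)^{-1}Q(CQ)^{k-1}(\alpha I-H)x_\star$$

The claim follows from $\|H^{1/2}(\alpha I+H)^{-1}\|\le1/(2\sqrt\alpha)$ and $\|(\alpha I-H)H^{-1/2}\|\le\sqrt L-\sqrt\mu\le2\sigma\sqrt L$. □

Because $H$ has simple eigenvalues in (a), every NS splitting of the hard matrix is available to the method. Letting $\theta\to\sigma$ and using $\ln(1/\sigma)\le2/(\sqrt\kappa-1)$, we see that a deterministic method which guarantees relative error $\varepsilon$ for all $n$ must have

$$k\ge\tfrac12(\sqrt\kappa-1)\ln(1/\varepsilon)-1\tag{14}$$

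The proof also explains the role of randomness. A splitting that can be predicted can be made to decouple the chain (13) at its next link, and this can be done without changing the solution.

## 5. A LOWER BOUND FOR RANDOMIZED METHODS

We next show that Corollary 3.1(b) is within a factor $O(\log\kappa)$ of the best possible.

**Theorem 5.1**
Let $1\le k\le t$. There is an order $n$ such that, for every randomized $(k,t)$-method, some system (1) of order $n$ with $b\ne0$ and with the eigenvalues of $H$ in $[\mu,L]$ satisfies

$$\mathbb E\|\hat x-x_\star\|_H^2\ge\frac1{16}\exp\left(-\frac{2\pi^2k}{\ln\kappa}\right)\|x_\star\|_H^2$$

Hence guaranteeing root-mean-square relative error $\varepsilon$ for all $n$ requires $k\ge\pi^{-2}\ln\kappa\,\ln(1/(4\varepsilon))$.

The proof reduces to a scalar approximation problem of the kind familiar from ADI theory [6]. We need two lemmas. For a non-zero rational function $\varphi$, let

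$$M(\varphi)=\exp\left(\frac1{2\pi}\int_0^{2\pi}\ln|\varphi(e^{\imath\vartheta})|\,d\vartheta\right)$$

**Lemma 5.1**
For every $D$ there is an integer $\nu$ such that every non-zero rational function $\varphi$ of degree at most $D$ satisfies

$$\frac1\nu\sum_{w^\nu=-1}|\varphi(w)|^2\ge\frac12M(\varphi)^2$$

where $|\varphi|=\infty$ at a pole.

*Proof*
On the unit circle, the modulus of any linear factor is a constant multiple of $|1-cw|$ with $|c|\le1$, and $M(1-cw)=1$. Hence

$$\frac{|\varphi(w)|}{M(\varphi)}=\prod_{i=1}^D\frac{|1-c_iw|}{|1-c_i'w|},\qquad |w|=1,\quad |c_i|,|c_i'|\le1$$

If the claim fails for every $\nu$, choose counterexamples with $\nu\to\infty$ whose parameters $c_i,c_i'$ converge. The limits define a function $\varphi_\infty$ with $M(\varphi_\infty)=1$.

The products converge uniformly on every finite union of closed arcs that avoids the zeros of the limiting denominator. Exhausting the circle by such sets shows that the lower limit of the normalized discrete means is at least the mean of $|\varphi_\infty|^2$ over the circle. By Jensen's inequality this mean is at least $M(\varphi_\infty)^2=1$, a contradiction. □

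Take $\nu$ from Lemma 5.1 with $D=k+1$. Put $\Delta=\ln\kappa/(4k)$ and $h_p=\mu e^{p\Delta}$, and let

$$\Lambda=\left\{\frac{2h_pw}{w-1}\ :\ p=1,\dots,4k,\ \ w^\nu=-1\right\}$$

This set has $\nu$ points on each line $\operatorname{Re}\lambda=h_p$. Call a function $\psi$ on $\Lambda$ *admissible* if there are $\alpha_1,\dots,\alpha_l>0$, with $l\le k$, such that on the $p$th line

$$\psi(\lambda)=\frac{\chi_p(\lambda)}{\prod_{j=1}^l(\lambda-h_p+\alpha_j+\imath\beta_{jp})}\tag{15}$$

Here the $\beta_{jp}$ are real and $\chi_p$ is a polynomial of degree at most $k$. The $\alpha_j$ are now arbitrary and unrelated to (6).

**Lemma 5.2**
Every admissible $\psi$ satisfies

$$\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}|1-\lambda\psi(\lambda)|^2\ge\frac14\exp\left(-\frac{2\pi^2k}{\ln\kappa}\right)$$

*Proof*
Call $p$ good if $|\ln(h_p/\alpha_j)|\ge\Delta$ for all $j$. Each $j$ excludes at most two indices, so at least $2k$ of the $4k$ indices are good.

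For a good $p$, substitute $\lambda=2h_pw/(w-1)$ in (15) and let $\varphi_p(w)=1-\lambda\psi(\lambda)$. This rational function has degree at most $k+1$, and $\varphi_p(0)=1$. Its poles in the open unit disc, counted with multiplicity, are among the points

$$w_j=\frac{\alpha_j-h_p+\imath\beta_{jp}}{\alpha_j+h_p+\imath\beta_{jp}},\qquad \frac{|\alpha_j-h_p|}{\alpha_j+h_p}\le|w_j|<1$$

Jensen's formula therefore gives

$$-\ln M(\varphi_p)\le\sum_{j=1}^l\gamma\big(\ln(h_p/\alpha_j)\big),\qquad \gamma(u)=\ln\coth\frac{|u|}2$$

The function $\gamma$ decreases in $|u|$, and $\int_{\mathbb R}\gamma=\pi^2/2$. For fixed $j$, the arguments belonging to good indices are at least $\Delta$ apart and at least $\Delta$ in modulus. The corresponding values of $\gamma$ thus sum to at most $\pi^2/(2\Delta)$.

It follows that the average of $-\ln M(\varphi_p)$ over the good indices is at most $\pi^2/(4\Delta)=\pi^2k/\ln\kappa$. By convexity, the average of $M(\varphi_p)^2$ over them is at least $\exp(-2\pi^2k/\ln\kappa)$. Lemma 5.1 loses a factor $\frac12$, and discarding the other indices loses at most another factor $\frac12$. □

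*Proof of Theorem 5.1*
Let $A_0$ be diagonal of order $n$, with each $\lambda\in\Lambda$ repeated $n/|\Lambda|$ times, and let $E_\lambda$ be its spectral projectors. Fix $x_0$ with $\|E_\lambda x_0\|^2=1/\operatorname{Re}\lambda$. For a Haar-distributed unitary matrix $U$, put

$$A=UA_0U^*,\qquad x_\star=Ux_0,\qquad b=Ax_\star$$

The eigenvalues of $H$ are the $h_p$, and $\|x_\star\|_H^2=|\Lambda|$. By Fubini's theorem it suffices to prove the bound for a deterministic method, with the expectation taken over $U$.

We may assume that exactly $t$ calls are made, and we regard $\hat x$ as input number $t+1$. Let $\mathcal K_j$ be the span of $b$ and the inputs and answers of the first $j$ calls. Choose a unit vector $g_j\perp\mathcal K_{j-1}$, determined by $b$ and the earlier answers, such that the $j$th input lies in $\mathcal K_{j-1}+\operatorname{span}\{g_j\}$.

Every call applies a function of the normal matrix $A$. On the $p$th line, an N-call multiplies by a constant, a product with $S$ multiplies by $\lambda-h_p$, and a solve divides by $\lambda-h_p+\alpha+\imath f(h_p)$. If we keep a common denominator, each S-call raises the degree of the numerators by at most one. By induction on the calls,

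$$\hat x=\psi(A)b+\sum_{j=1}^{t+1}\psi_j(A)g_j\tag{16}$$

where $\psi$ is admissible and the $\psi_j$ are some functions on $\Lambda$.

Put $u_j=U^*g_j$, and expose $U$ gradually. We first reveal $b=UA_0x_0$. At call $j$ we reveal $u_j$ and then the answer, which is the image under $U$ of a vector already determined. Each step reveals the value of $U$ or $U^*$ at a vector determined by the past. By the invariance of Haar measure, $U$ remains uniformly distributed among the unitary matrices having the revealed values. In particular, given the past, $u_j$ is uniform on the unit sphere of $(U^*\mathcal K_{j-1})^\perp$, a subspace of codimension at most $2t+1$.

Consequently $\mathbb E|y^*u_j|^2\le1/(n-2t-1)$ for every unit vector $y$ determined by the past. Also, for fixed $t$, the quantity $\|E_\lambda u_j\|^2$ has conditional mean $1/|\Lambda|+O(1/n)$ and conditional variance $O(1/n)$. Thus, for each $\lambda$, the Gram matrix of

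$$E_\lambda x_0,\ E_\lambda u_1,\ \dots,\ E_\lambda u_{t+1}$$

converges in probability to a positive diagonal matrix as $n\to\infty$, uniformly over all methods.

For $n$ large enough, the following therefore holds with probability at least $\frac12$: for every $\lambda\in\Lambda$, the squared distance from $E_\lambda x_0$ to the span of the $E_\lambda u_j$ is at least $\frac12\|E_\lambda x_0\|^2$. On this event, (16) and Lemma 5.2 give

$$\begin{aligned}\|\hat x-x_\star\|_H^2&=\sum_{\lambda\in\Lambda}\operatorname{Re}\lambda\,\Big\|(\lambda\psi(\lambda)-1)E_\lambda x_0+\sum_j\psi_j(\lambda)E_\lambda u_j\Big\|^2\\ &\ge\frac12\sum_{\lambda\in\Lambda}|1-\lambda\psi(\lambda)|^2\ \ge\ \frac18\exp\left(-\frac{2\pi^2k}{\ln\kappa}\right)\|x_\star\|_H^2\end{aligned}$$

Taking the expectation completes the proof. □

## 6. AN EXAMPLE

The test problem of [2] is the convection–diffusion matrix

$$A=\operatorname{tridiag}(-1+qh/2,\ 2,\ -1-qh/2),\qquad h=1/(n+1)$$

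The eigenvalues of $H$ lie in $[4h^2,4]$, so we may take $\kappa=h^{-2}$ and $s=\lceil\log_2(1/h)\rceil+2$. The HSS bound gives $O(1/h)$ solves per digit. Theorem 3.1 gives $O(\log^2(1/h))$ solves per digit for every real $q$. The same count holds if the convection term is replaced by any skew-Hermitian matrix.

Table I compares the bound (14) with Corollary 3.1(b) for $\varepsilon=10^{-6}$, which corresponds to 41 RNSS iterations. The entries are values of the proved worst-case bounds over all matrices with the given $\kappa$. They are not experimental results.

Table I. Worst-case counts for relative error $10^{-6}$.

| $\kappa$ | S-calls needed by any deterministic method | RNSS solves that suffice | RNSS parallel stages |
|---|---|---|---|
| $10^{6}$ | $\ge6.9\times10^3$ | 35 424 | 492 |
| $10^{8}$ | $\ge6.9\times10^4$ | 57 728 | 656 |
| $10^{10}$ | $\ge6.9\times10^5$ | 77 900 | 779 |
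| $10^{12}$ | $\ge6.9\times10^6$ | 101 024 | 902 |

Each RNSS iteration also needs one product with $A$ to form the residual. With the unoptimized constants (6), the guaranteed number of solves falls below the deterministic lower bound near $\kappa=10^8$. The number of parallel stages does so much earlier.

## 7. CONCLUDING REMARKS

We have determined, up to one logarithmic factor, what the non-uniqueness of the NS splitting is worth in the worst case. Among deterministic methods built from the operations of Section 4, HSS already has the optimal convergence factor. SOR and Krylov acceleration may help for particular matrices, as in the experiments of [2], but not uniformly. Drawing the splitting at random reduces the number of solves per digit from order $\sqrt\kappa$ to $O(\log^2\kappa)$.

These results concern the number of inner solves. Each system (7) has a new coefficient matrix, so a factorization cannot be reused. That matrix is complex even when $A$ is real. It has the sparsity of $H$ and $S$ together, but need not inherit a fast solver that is special to $S$. We therefore make no claim about running time, and no claim of using fewer matrix–vector products than Krylov methods when (7) is solved iteratively.

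The optimal number of solves per digit for randomized methods lies between the orders $\log\kappa$ and $\log^2\kappa$. We have not closed this gap.
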